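# A Sharp Rate Bound for One-Stage Criteria in Multi-Index Single-Crossing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage maximum score estimator of Gao, Xu and Xu (2020) handles models with several indexes through a nonparametric first stage. This paper determines the cost of removing that stage. We consider a binary outcome and $J\ge2$ indexes with a common unit coefficient vector in $\mathbb R^d$, $d\ge3$. The choice probability has $s$ bounded derivatives and satisfies a single-crossing condition with a linear margin. A *one-stage criterion* is the sample average of a nonrandom function of one observation and the parameter. Its *rate* is the uniform rate at which the set of parameters scoring at least as high as the truth shrinks. When the regressor density is smooth and bounded away from zero on the unit ball, the best one-stage rate is exactly $n^{-s/(2s+D)}$, where $D=1+(J-1)(d-1)$. A matched version of the smoothed maximum score criterion attains it. A two-stage estimator attains the polynomially faster rate $n^{-s/(2s+J)}$. If the regressor matrix stays away from rank one, no one-stage criterion is consistent in this sense, even in designs where the two-stage rate is unchanged.

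**Keywords:** maximum score, M-estimation, multi-index model, lower bound, matching, elicitability

## 1 Introduction

Manski (1975, 1985) estimated the binary choice model $y_i=1\{X_i'\theta_0\ge\epsilon_i\}$, with $\mathrm{med}(\epsilon_i\mid X_i)=0$, by maximizing
$$\frac1n\sum_{i=1}^n\Big(y_i-\frac12\Big)1\{X_i'\theta\ge0\}.$$
The estimator converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). Smoothing the indicator gives $n^{-s/(2s+1)}$ under smoothness of order $s$ (Horowitz, 1992). Both criteria have the form
$$Q_n(\theta)=\frac1n\sum_{i=1}^n m_n(y_i,X_i,\theta)\tag{1}$$
with a nonrandom function $m_n$. We call any such $Q_n$ a *one-stage criterion*.

Gao, Xu and Xu (2020, hereafter GXX) study models with $J$ indexes, in which an identified function $h_0$ of $x=(x_1,\dots,x_J)'\in\mathbb R^{J\times d}$ satisfies
$$x_j'\theta_0>0\ \ \forall j\ \Rightarrow\ h_0(x)>0,\qquad x_j'\theta_0<0\ \ \forall j\ \Rightarrow\ h_0(x)<0.\tag{2}$$
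Their two-stage maximum score (TSMS) estimator first estimates $h_0$ and then minimizes the estimated violations of (2). They motivate the first stage by the absence of a multi-index analogue of the Manski and Horowitz criteria. The first stage also brings the dimension into their rates. Their general multi-index bound (GXX, Lemma 6) is the sup-norm rate of the first stage, which is at best $(\log n/n)^{s/(2s+Jd)}$ (Stone, 1982). Their Theorem 4 sharpens this under a high-level expansion.

With one index, GXX show that integrating the TSMS criterion against the regressor distribution returns Horowitz's criterion. This removes the first stage and the dependence on $d$ together. We ask how far the multi-index results can be improved in the same way.

We measure a criterion as the standard rate theorems for M-estimators do: it has rate $r_n$ if all $\theta$ with $Q_n(\theta)\ge Q_n(\theta_0)$ lie within $O_p(r_n)$ of $\theta_0$, uniformly over the model. The outcome is binary, $J\ge2$ and $d\ge3$. The function $h_0$ has $s$ bounded derivatives and satisfies (2) with a linear margin. Our findings are as follows.

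First, when the regressor density is smooth and bounded away from zero on the unit ball, the best rate of a one-stage criterion on the unit sphere is exactly
$$\delta_n:=n^{-s/(2s+D)},\qquad D:=1+(J-1)(d-1).\tag{3}$$
The lower bound is our main result. It covers every measurable $m_n$ with a finite envelope, with no moment, continuity or entropy condition, and $m_n$ may depend on the regressor distribution. The rate is attained by a smoothed maximum score criterion that uses only observations whose $J$ regressor vectors are nearly proportional. Since $D<Jd$, this improves on the general bound of GXX.

Second, the loss comes from the form (1). A two-stage estimator attains $n^{-s/(2s+J)}$ in the same model, and $D-J=(J-1)(d-2)>0$. For $J=2$ and $d=3$, the dimensions of the GXX simulations, and $s=2$, the two rates are $n^{-2/7}$ and $n^{-1/3}$. As $d$ grows, the one-stage exponent tends to zero while the two-stage exponent stays fixed.

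Third, if the regressor matrix is bounded away from rank one, no one-stage criterion has a rate tending to zero. This includes designs in which the two-stage rate is unchanged. If the design is also rotation invariant, we exhibit two distributions with different $\theta_0$ under which every integrable rotation-equivariant criterion has exactly the same expectation.

Lastly, the lower bounds persist up to a logarithmic factor on any fixed open subset of the sphere, for bounded criteria evaluated to polynomial precision.

The closest earlier work is the *efficiency gap* of Dimitriadis, Fissler and Ziegel (2022). For vector parameters, a moment function need not be the gradient of a criterion, and they show that the best M-estimator can then have a larger asymptotic variance than the best Z-estimator. Related population-level obstructions appear in the literature on elicitability (Frongillo and Kash, 2015; Fissler and Ziegel, 2016; Jia, 2026). These results concern criteria that are exactly consistent in the population. They do not restrict criteria that change with $n$ and trade bias for variance, as Horowitz's does. Birgé and Massart (1993) show that particular contrasts can have suboptimal rates on large infinite-dimensional classes. We know of no earlier bound that gives a gap in the rate, for a finite-dimensional parameter, over all criteria of the form (1).

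Chen, Gao and Wen (2025) also note that the maximum score criterion does not extend to (2), and develop a ReLU-based criterion that again involves an estimate of $h_0$. Chen and Gao (2026) obtain $n^{-s/(2s+J)}$ as the rate for integrals over submanifolds of codimension $J$. Our two-stage estimator is built from such integrals and serves only as a benchmark.

We borrow two further ideas. Matching regressors to reduce several indexes to one goes back at least to Honoré and Kyriazidou (2000), and is used by Khan, Ouyang and Tamer (2021). Our lower bound shows that, in the present model, no one-stage criterion has a better rate than matching. Its proof sums pairwise comparisons around cycles, as in the theory of cyclic monotonicity (Rochet, 1987).

## 2 One-Stage Criteria under a Regular Design

### 2.1 Model Setup

Fix integers $J\ge2$, $d\ge3$ and $s\ge1$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or array, and $\mathbb S^{d-1}$ for the unit sphere. Let $\mathcal X:=\{x\in\mathbb R^{J\times d}:\|x\|\le1\}$. A matrix $x$ has rows $x_1',\dots,x_J'$, so $x\theta\in\mathbb R^J$ is the vector of indexes, and $\bar x:=J^{-1}\sum_jx_j$. Inequalities between vectors hold entry by entry. Put
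$$\|f\|_s:=\max_{0\le l\le s}\sup_{x\in\mathcal X}\|\nabla^lf(x)\|,\qquad \rho(x):=\min\{\|x-\tilde x\|:\operatorname{rank}\tilde x\le1\}.$$

Fix a known threshold $\mu\in(0,1)$ and constants $\kappa,L$ with $0<\kappa<\min\{\mu,1-\mu,L\}$. For $\theta\in\mathbb S^{d-1}$, let $\mathcal H(\theta)$ be the set of $s$ times continuously differentiable $h:\mathcal X\to[-\mu,1-\mu]$ such that $\|h\|_s\le L$ and
$$x\theta\ge0\ \Rightarrow\ h(x)\ge\kappa\min_jx_j'\theta,\qquad x\theta\le0\ \Rightarrow\ h(x)\le\kappa\max_jx_j'\theta.\tag{4}$$
This is Assumption 4 of GXX with a linear margin. Their two examples have $\mu=1/2$ and $\mu=1/4$. The bound on $\kappa$ ensures that the class contains linear probability models with room for small perturbations.

**Assumption 1.** *The observations $Z_i=(y_i,X_i)\in\{0,1\}\times\mathcal X$ are i.i.d., $X_i$ has law $P_X$, and $h_0(x):=\mathbb E[y_i\mid X_i=x]-\mu$ belongs to $\mathcal H(\theta_0)$ for some $\theta_0\in\mathbb S^{d-1}$.*

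**Assumption 2 (Regular Design).** *$P_X$ has a density $p$ on $\mathcal X$ with $\|p\|_s\le\bar p$ and $p\ge1/\bar p$, for some $\bar p<\infty$.*

Write $P_h$ for the law of $Z_i$ when $h_0=h$, and $\nu$ for this law when $h\equiv0$. We write $Pf$ for $\int f\,dP$. Constants $c,C>0$ depend only on the fixed quantities above unless stated otherwise, and may change between occurrences.

**Definition 1.** A *score* is a real Borel function $m(z,\theta)$ with $|m(z,\theta)|\le\bar m(z)<\infty$ for some Borel function $\bar m$. A *one-stage criterion* is (1) for a sequence of scores $m_n$. A criterion *has rate* $r_n$ if
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\theta_0\in\mathbb S^{d-1}}\sup_{h\in\mathcal H(\theta_0)}P_h^n\Big(\exists\,\theta:\ \|\theta-\theta_0\|>Mr_n,\ Q_n(\theta)\ge Q_n(\theta_0)\Big)=0.$$

The inequality $Q_n(\hat\theta)\ge Q_n(\theta_0)$, up to a small tolerance, is the only optimality property used in the rate theorem of van der Vaart and Wellner (1996, Theorem 3.2.5). The same is true of the theorem of Delsol and Van Keilegom (2020), on which GXX rely.

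Some requirement beyond exact maximization is needed for the question to have content. Take any estimator that depends only on the cell frequencies $\hat q$ of a finite partition of the sample space. Give each possible frequency vector $q$ its own label $\theta_q$ within $1/n$ of the corresponding estimate. Set $m(z,\theta_q)=2q_{\mathrm{cell}(z)}-\|q\|^2$, and $m=-2$ elsewhere. Then $Q_n(\theta_q)=\|\hat q\|^2-\|\hat q-q\|^2$, and the unique maximizer is $\theta_{\hat q}$. So an entire first stage can be hidden in the trailing digits of $\theta$.

### 2.2 Asymptotic Theory

We first describe the obstruction informally. If the rows of $x$ are positive multiples of one vector, the set $\{\theta:x\theta=0\}$ cuts the sphere in two, and the sign of $h_0(x)$ tells which half contains $\theta_0$. If $x$ has rank at least two, this set does not separate the sphere. One can go around it, from $\{x\theta>0\}$ to $\{x\theta<0\}$, through parameters at which the indexes have mixed signs and (4) says nothing.

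This matters because a one-stage criterion compares $\theta_i$ with $\theta_j$ through the sample sum of $\psi_{ij}:=m(\cdot,\theta_i)-m(\cdot,\theta_j)$, and these comparisons are linked:
$$\psi_{12}+\psi_{23}+\psi_{31}=0.\tag{5}$$
We will choose distributions for which the information in observations of rank at least two cancels around such cycles.

The first lemma turns a successful comparison into an inequality between means. No moments of $\psi$ are assumed.

**Lemma 1.** *For every $\beta\in(0,1)$ and $A>0$ there are $\alpha\in(0,e^{-4})$ and $n_0\ge4$ with the following property. Let $n\ge n_0$, let $P_1,P_2$ be probability measures with $\nu$-densities in $[\beta,2]$, and let the real Borel function $\psi$ satisfy*
$$P_1^n\Big(\sum_i\psi(Z_i)\le0\Big)\le\alpha,\qquad P_2^n\Big(\sum_i\psi(Z_i)\ge0\Big)\le\alpha.$$
*Then there is a unique $\lambda>0$ with $\nu\min\{\psi^2/\lambda^2,1\}=1/n$, and the clipped function $\bar\psi:=\max\{-\lambda,\min\{\psi,\lambda\}\}$ satisfies*
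$$n(P_1\bar\psi-P_2\bar\psi)\ge A\lambda.$$

The cycles are random equilateral triangles. For $\delta\in(0,1]$, let $\mathbb T_0$ be the unique $O(d)$-invariant law on triples $(\theta_1,\theta_2,\theta_3)$ of unit vectors at mutual distance $\delta$. For $N\ge0$ and $\theta^*\in\mathbb S^{d-1}$, let $\mathbb T_N$ have $\mathbb T_0$-density proportional to $\exp\{N(\theta_1+\theta_2+\theta_3)'\theta^*\}$, and let $\mathbb E_N$ denote its expectation. Each $\mathbb T_N$ is invariant under permutations of the vertices. Positive $N$ is needed only in Section 3.

**Lemma 2.** *There are constants $c_0,C_0>0$ and $\beta\in(0,1)$, not depending on $P_X$, such that the following holds whenever $\eta\in(0,1]$ and $(1+N)\delta\le c_0\eta^s$. There is a Borel function $\Omega(x;\theta_1,\theta_2,\theta_3)$, bounded by $C_0$ and invariant under cyclic permutations of the vertices, with this property. For every pair $\theta_1,\theta_2$ at distance $\delta$ there are $h_1\in\mathcal H(\theta_1)$ and $h_2\in\mathcal H(\theta_2)$, with $dP_{h_i}/d\nu\in[\beta,2]$, such that*
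$$h_1(x)-h_2(x)=\mathbb E_N[\Omega(x;\theta_1,\theta_2,\theta_3)\mid\theta_1,\theta_2]+r(x),\tag{6}$$
*where $|r(x)|\le\delta\,1\{\rho(x)\le\eta,\ \|x\theta_1\|\le\eta\}$.*

When Lemma 1 is averaged over the edges of a random triangle, the first term in (6) cancels by (5), apart from the effect of clipping. The criterion must therefore detect $r$. This function is supported near the set $\{x:\operatorname{rank}x\le1,\ x\theta_1=0\}$, which has codimension $D$. Detection requires $n\delta^2\eta^D\gtrsim1$ with $\eta^s\asymp\delta$, which gives (3).

The same set suggests an optimal criterion. Let $K$ be a bounded Borel function supported in the unit ball of $\mathbb R^{J\times d}$, with $\int K=1$ and vanishing moments of orders $1,\dots,s-1$. Put $K_b(x):=b^{-Jd}K(x/b)$. Let $dw\,dz$ denote the uniform probability measure on $[w_0,2w_0]^J\times\mathbb S^{d-1}$, where $w_0:=1/(4\sqrt J)$. The *matched smoothed maximum score* criterion is (1) with
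$$m_n(y,x,\theta):=(y-\mu)\iint K_b(wz'-x)\,1\{z'\theta\ge0\}\,dw\,dz,\qquad b=n^{-1/(2s+D)}.\tag{7}$$
This applies the integration step of GXX over rank-one matrices only. It does not require knowledge of $p$. Its population counterpart is
$$Q(\theta):=\iint(h_0p)(wz')\,1\{z'\theta\ge0\}\,dw\,dz.$$

**Lemma 3.** *Under Assumptions 1 and 2, with $m_n$ given by (7) and $n$ large:*

*(i) $Q(\theta_0)-Q(\theta)\ge c\|\theta-\theta_0\|^2$ for all $\theta\in\mathbb S^{d-1}$.*

*(ii) $\mathbb E\sup_{\|\theta-\theta_0\|\le\varepsilon}|(Q_n-Q)(\theta)-(Q_n-Q)(\theta_0)|\le C\varepsilon\delta_n$ for all $\varepsilon>0$.*

The three lemmas give our main result.

**Theorem 1 (Optimal One-Stage Rate).** *Let Assumptions 1 and 2 hold, and let $\delta_n$ be given by (3).*

*(i) There are $c,\alpha>0$ and $n_0$ such that, for every $n\ge n_0$ and every score, there exist $\theta_0,\theta_1\in\mathbb S^{d-1}$ and $h\in\mathcal H(\theta_0)$ with*
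$$\|\theta_1-\theta_0\|=c\,\delta_n,\qquad P_h^n\big(Q_n(\theta_1)\ge Q_n(\theta_0)\big)>\alpha.$$
*Hence no one-stage criterion has a rate $r_n$ with $\liminf r_n/\delta_n=0$.*

*(ii) The criterion (7) has rate $\delta_n$. This remains true if the inequality in Definition 1 is relaxed to $Q_n(\theta)\ge Q_n(\theta_0)-\delta_n^2$.*

To see that $\delta_n$ is not a limit of the model itself, take the first stage
$$\hat f(x):=\frac1n\sum_{i=1}^n(y_i-\mu)K_b(x-X_i),\qquad b=n^{-1/(2s+J)},$$
which estimates $h_0p$. Let $\hat\theta$ minimize, over a grid,
$$\hat\Gamma(\theta):=\sum_l\Big[\int\hat f\,d\pi_{l,\theta}\Big]_+.\tag{8}$$
Here the $\pi_{l,\theta}$ are finitely many probability measures on $\{x:x\theta\le0\}$. They and the grid are specified in Appendix A.7. Like the TSMS criterion, (8) penalizes estimated sign violations, but it averages before taking the positive part.

**Proposition 1 (Two-Stage Benchmark).** *There is $\sigma_0>0$, depending only on $(J,d)$, for which $U:=\{x:\|x\|<1,\ \rho(x)>\sigma_0\}$ is nonempty and the following holds. Let Assumption 1 hold. Suppose that on $U$ the law $P_X$ has a density $p\ge1/\bar p$ whose derivatives of orders $0,\dots,s$ are continuous and bounded by $\bar p$. Then, for large $n$ and all $M>0$,*
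$$\sup_{\theta_0\in\mathbb S^{d-1}}\sup_{h\in\mathcal H(\theta_0)}P_h^n\big(\|\hat\theta-\theta_0\|>Mn^{-s/(2s+J)}\big)\le C/M.$$

The proposition applies under Assumption 2. It implies that the two-stage criterion $-\|\theta-\hat\theta\|$ has rate $n^{-s/(2s+J)}$ in the sense of Definition 1, so the two rates are directly comparable.

## 3 One-Stage Criteria under General Designs

The lower bound does not need a density. For any law $P_X$ on $\mathcal X$, define
$$\Pi(\eta):=\sup_{\theta\in\mathbb S^{d-1}}P_X\big(\rho(X)\le\eta,\ \|X\theta\|\le\eta\big).$$
This is the largest probability that an observation is nearly matched and has all its indexes near zero.

**Theorem 2 (General Lower Bound).** *Consider the model of Assumption 1.*

*(i) There are $c,\alpha>0$ and $n_0$, not depending on $P_X$, with the following property. Suppose $n\ge n_0$, $\eta\in(0,1]$, $0<\delta\le c\eta^s$ and $n\delta^2\Pi(\eta)\le1$. Then for every score there exist $\theta_0,\theta_1\in\mathbb S^{d-1}$ at distance $\delta$ and $h\in\mathcal H(\theta_0)$ such that*
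$$P_h^n\big(Q_n(\theta_1)\ge Q_n(\theta_0)\big)>\alpha.$$

*(ii) Fix a nonempty open set $\Theta\subseteq\mathbb S^{d-1}$ and $\gamma>0$. There are $c,\alpha>0$ and $n_0$, which may depend on $(\Theta,\gamma)$ but not on $P_X$, with the following property. Suppose $n\ge n_0$, $\eta\in(0,1]$, $0<\delta\le c\eta^s/\log n$ and $n\delta^2\Pi(\eta)\le1$. Then for every score on $\Theta$ with $|m|\le1$ there exist $\theta_0,\theta_1\in\Theta$ at distance $\delta$ and $h\in\mathcal H(\theta_0)$ such that*
$$P_h^n\big(Q_n(\theta_1)\ge Q_n(\theta_0)-n^{-\gamma}\big)>\alpha.$$

Part (ii) shows that the obstruction does not come from using the whole sphere as the parameter space.

**Corollary 1.** *(i) Under Assumption 2, the conclusion of Theorem 2(ii) holds for large $n$ with $\delta=c\,\delta_n(\log n)^{-D/(2s+D)}$.*

*(ii) Suppose $\rho(X)\ge\sigma>0$ almost surely. Then for large $n$ the conclusion of Theorem 2(i) holds with $\delta=c\sigma^s$, and that of Theorem 2(ii) holds with $\delta=c\sigma^s/\log n$. In particular, no one-stage criterion has a rate tending to zero.*

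For example, let $X$ be uniform on the set $U$ of Proposition 1. Then $\theta_0$ is point identified and can be estimated at the rate $n^{-s/(2s+J)}$. Yet for every one-stage criterion there is a distribution in the model under which, with probability above $\alpha$, a parameter at a fixed distance from the truth scores at least as high as the truth.

For criteria that do not depend on the coordinate system, the failure is exact. Call $P_X$ *rotation invariant* if $XR'$ has the law of $X$ for all $R\in O(d)$. Call a score *equivariant* if $m(y,xR',R\theta)=m(y,x,\theta)$ for all $R\in O(d)$. Every score that is a function of $(y,x\theta,xx')$ is equivariant, and so is (7) with a radial kernel. When both properties hold, a rotation shows that the point $\theta_0$ in Theorem 2(i) can be prescribed arbitrarily.

**Theorem 3 (Identical Population Criteria).** *Let $P_X$ be rotation invariant, with $\rho(X)\ge\sigma>0$ almost surely. For every $\theta_0\in\mathbb S^{d-1}$ there are $\theta_1\ne\pm\theta_0$, $h_0\in\mathcal H(\theta_0)$ and $h_1\in\mathcal H(\theta_1)$ such that, for every $\theta\in\mathbb S^{d-1}$:*

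*(i) $(y,X\theta,XX')$ has the same law under $P_{h_0}$ and $P_{h_1}$.*

*(ii) $P_{h_0}m(\cdot,\theta)=P_{h_1}m(\cdot,\theta)$ for every equivariant score with $\nu|m(\cdot,\theta)|<\infty$.*

This statement does not involve Definition 1. In the uniform design on $U$, no integrable equivariant score has a population criterion that is always uniquely maximized at the true parameter, although that parameter is identified.

## 4 Conclusion

Under a regular design, the smoothed maximum score criterion has a multi-index counterpart, and its rate improves on the general bound for the TSMS estimator. No sample average has a better rate in the sense of Definition 1. For $J\ge2$ and $d\ge3$ that rate is polynomially slower than what a two-stage procedure achieves, and consistency is lost when the regressors cannot be matched.

The lower bounds concern criteria of the form (1). They do not restrict U-statistics, minimum distance criteria or profiled criteria. We have not optimized the probability $\alpha$, and we do not know whether the logarithm in Theorem 2(ii) is needed. It also remains to find complexity conditions on $m_n$ under which Theorem 1(i) extends to exact maximizers.

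## References

Birgé, L. and P. Massart (1993): "Rates of Convergence for Minimum Contrast Estimators," *Probability Theory and Related Fields*, 97, 113–150.

Chen, X. and W. Y. Gao (2026): "Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals," arXiv:2507.12673.

Chen, X., W. Y. Gao, and L. Wen (2025): "ReLU-Based and DNN-Based Generalized Maximum Score Estimators," arXiv:2511.19121.

Delsol, L. and I. Van Keilegom (2020): "Semiparametric M-Estimation with Non-Smooth Criterion Functions," *Annals of the Institute of Statistical Mathematics*, 72, 577–605.

Dimitriadis, T., T. Fissler, and J. Ziegel (2022): "The Efficiency Gap," arXiv:2010.14146.

Fissler, T. and J. Ziegel (2016): "Higher Order Elicitability and Osband's Principle," *Annals of Statistics*, 44, 1680–1707.

Frongillo, R. and I. A. Kash (2015): "Vector-Valued Property Elicitation," *Proceedings of the 28th Conference on Learning Theory*.

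Gao, W. Y., S. Xu, and K. Xu (2020): "Two-Stage Maximum Score Estimator," arXiv preprint, first posted September 2020.

Honoré, B. E. and E. Kyriazidou (2000): "Panel Data Discrete Choice Models with Lagged Dependent Variables," *Econometrica*, 68, 839–874.

Horowitz, J. L. (1992): "A Smoothed Maximum Score Estimator for the Binary Response Model," *Econometrica*, 60, 505–531.

Jia, J. (2026): "An Unbounded Gap Between Identification and Identifiable Elicitation: Central Moments," arXiv:2610.24009.

Khan, S., F. Ouyang, and E. Tamer (2021): "Inference on Semiparametric Multinomial Response Models," *Quantitative Economics*, 12, 743–777.

Kim, J. and D. Pollard (1990): "Cube Root Asymptotics," *Annals of Statistics*, 18, 191–219.

Manski, C. F. (1975): "Maximum Score Estimation of the Stochastic Utility Model of Choice," *Journal of Econometrics*, 3, 205–228.

Manski, C. F. (1985): "Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator," *Journal of Econometrics*, 27, 313–333.

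Rochet, J.-C. (1987): "A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context," *Journal of Mathematical Economics*, 16, 191–200.

Rosenthal, H. P. (1970): "On the Subspaces of $L^p$ ($p>2$) Spanned by Sequences of Independent Random Variables," *Israel Journal of Mathematics*, 8, 273–303.

Stone, C. J. (1982): "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040–1053.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.

## Appendix

## A Proofs

### A.1 Auxiliary Lemmas

Fix $k$ with $\kappa<k<\min\{\mu,1-\mu,L\}$. Put $\ell(y):=(y-\mu)/(\mu(1-\mu))$, so that $dP_h/d\nu=1+h(x)\ell(y)$.

**Lemma 4.** *There are $\epsilon_0>0$ and $\beta\in(0,1)$ such that the following holds. If $g$ is smooth, $\|g\|_s\le\epsilon_0$, and $g(x)=0$ whenever $x\theta=0$, then $h(x):=k\bar x'\theta+g(x)$ belongs to $\mathcal H(\theta)$ and $dP_h/d\nu\in[\beta,2]$.*

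*Proof.* Choose $\epsilon_0$ with $k+\epsilon_0<\min\{\mu,1-\mu,L\}$ and $k-J\epsilon_0\ge\kappa$. Since $\|h\|_s\le k+\epsilon_0$, everything except (4) follows, with $\beta=1-(k+\epsilon_0)/\min\{\mu,1-\mu\}$.

The matrix $x-x\theta\theta'$ lies in $\mathcal X$ and $g$ vanishes there, so $|g(x)|\le\epsilon_0\|x\theta\|$. If $x\theta\ge0$, then $\|x\theta\|\le J\bar x'\theta$, and hence $h(x)\ge\kappa\bar x'\theta\ge\kappa\min_jx_j'\theta$. The case $x\theta\le0$ is symmetric. ∎

For $x$ of rank at least two, let $S:=x'x$ and define
$$\Delta:=\tfrac12\{(\operatorname{tr}S)^2-\operatorname{tr}(S^2)\},\qquad T:=\frac{(\operatorname{tr}S)S-S^2}{\Delta},\qquad a:=(d-1)(2I-T)^{-1}\bar x.$$
When $x$ has rank two, $T$ is the projection onto its row space. Define the trilinear form
$$W_x(v_1;v_2,v_3):=v_1'T\{(a'v_2)v_3-(a'v_3)v_2\}+(v_1'v_2)\,\bar x'v_3-(v_1'v_3)\,\bar x'v_2,\tag{9}$$
which is antisymmetric in $(v_2,v_3)$.

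For a smooth scalar, vector or matrix function $f$ on $\{x\in\mathcal X:\rho(x)>0\}$, put
$$[f]:=\max_{0\le l\le s}\sup_x\rho(x)^l\|\nabla^lf(x)\|.$$
The Leibniz rule gives $[fg]\le C[f][g]$. Also $[\bar x]\le1$, because $\rho\le1$ on $\mathcal X$.

**Lemma 5.** *(i) $T$ is symmetric, with eigenvalues in $[0,1]$ and trace $2$. The range of $T$ and the vector $a$ lie in the row space of $x$.*

*(ii) $[T]+[a]\le C$.*

*(iii) $\sum_{i=1}^dW_x(e_i;e_i,v)=0$ for every orthonormal basis $(e_i)$ and every $v$.*

*Proof.* (i) Let $t_1\ge\dots\ge t_d\ge0$ be the eigenvalues of $S$. Then $\Delta=\sum_{i<j}t_it_j$. The numerator of $T$ has eigenvalues $t_i\sum_{j\ne i}t_j\in[0,\Delta]$, which sum to $2\Delta$. The range of $T$ lies in that of $S$, which is the row space. This space contains $\bar x$ and is invariant under $(2I-T)^{-1}$.

(ii) We have $\|x\|^2=\sum_it_i$ and $\rho(x)^2=\sum_{i\ge2}t_i$, so
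$$\|x\|^2\rho(x)^2/d\le\Delta(x)\le\|x\|^2\rho(x)^2.$$
Fix $x$, and let $\tilde x=x+\rho(x)v$ with $\|v\|\le1$. Then $\|\tilde x\|\le2\|x\|$ and $\rho(\tilde x)\le2\rho(x)$, so $\Delta(\tilde x)\le16d\,\Delta(x)$.

Divide the numerator and the denominator of $T(\tilde x)$ by $\Delta(x)$. Their entries are then polynomials in $v$ of degree at most four, bounded by $16d$ on the unit ball. Their coefficients are therefore bounded by a constant. The denominator equals one at $v=0$, so the quotient rule gives $\rho(x)^l\|\nabla^lT(x)\|\le C$.

The matrix $(2I-T)^{-1}$ has operator norm at most one. Differentiating the inverse gives $[(2I-T)^{-1}]\le C$, and hence $[a]\le C$.

(iii) The sum equals $a'Tv-2a'v+(d-1)\bar x'v$, which is zero by the definition of $a$. ∎

**Lemma 6.** *Let $\xi_1,\dots,\xi_n$ be i.i.d., with $\mathbb E|\xi_1|\le\varepsilon$ and $|\xi_1|\le\varepsilon B$ for some $B\le n$. Then*
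$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|_{L^d}\le C\varepsilon\sqrt{B/n}.$$

*Proof.* Rosenthal's (1970) inequality bounds the $d$th power of the left side by $C\{(\mathbb E\xi_1^2/n)^{d/2}+n^{1-d}\mathbb E|\xi_1|^d\}$. This is at most $C\varepsilon^d\{(B/n)^{d/2}+(B/n)^{d-1}\}$, and $d-1\ge d/2$. ∎

### A.2 Proof of Lemma 1

Choose $t\ge1$ with $t\beta-12\sqrt{1+t}\ge A$. Put $\alpha:=e^{-8t^2}/5$ and $n_0:=\lceil8t^2\rceil$.

If $\nu(\psi\ne0)\le1/n$, then $P_1^n(\sum_i\psi(Z_i)=0)\ge(1-2/n)^n\ge e^{-4}>\alpha$, a contradiction. So $\nu(\psi\ne0)>1/n$. The map $\lambda\mapsto\nu\min\{\psi^2/\lambda^2,1\}$ is continuous and decreases from $\nu(\psi\ne0)$ to $0$. It decreases strictly once it is below $\nu(\psi\ne0)$. Hence $\lambda$ exists and is unique. By rescaling we may take $\lambda=1$, so that $\nu\bar\psi^2=1/n$.

Let $\bar\psi_+$ and $\bar\psi_-$ be the positive and negative parts of $\bar\psi$. We claim that
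$$nP_1\bar\psi>t\,nP_1\bar\psi_-^2-6\sqrt{1+t}.\tag{10}$$
Suppose not, and put $g:=1+t\bar\psi_--1\{\psi>1\}$, so that $0\le g\le1+t$. We have $P_1(g-1)^2\le t^2P_1\bar\psi^2\le2t^2/n$, and therefore $P_1g\in[1/2,2]$. Define $d\tilde P:=g\,dP_1/P_1g$. Then
$$P_1(d\tilde P/dP_1)^2\le1+8t^2/n.$$

Since (10) fails, $nP_1(g\bar\psi)\le nP_1\bar\psi-t\,nP_1\bar\psi_-^2\le-6\sqrt{1+t}$. It follows that
$$n\tilde P\bar\psi\le-3\sqrt{1+t},\qquad n\tilde P\bar\psi^2\le4(1+t).$$
Chebyshev's inequality gives $\tilde P^n(\sum_i\bar\psi(Z_i)\le0)\ge1/2$. Under $\tilde P$ we have $\psi\le1$, and hence $\psi\le\bar\psi$, almost surely. By the Cauchy–Schwarz inequality,
$$\frac14\le\tilde P^n\Big(\sum_i\psi(Z_i)\le0\Big)^2\le e^{8t^2}P_1^n\Big(\sum_i\psi(Z_i)\le0\Big)\le\frac15.$$
This contradiction proves (10).

The same argument for $(-\psi,P_2)$ gives $-nP_2\bar\psi>t\,nP_2\bar\psi_+^2-6\sqrt{1+t}$. Add the two inequalities and use $nP_1\bar\psi_-^2+nP_2\bar\psi_+^2\ge\beta$. ∎

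### A.3 Proof of Lemma 2

Take $c_0\le1$, so that $\delta\le1$ and $N\delta\le1$.

*Step 1: the triangle.* Define $\tau\in(0,\pi/6]$ and $\omega\in(0,2\tau]$ by $\delta=2\sin\tau$ and $\cos\omega=\cos2\tau/\cos\tau$. Let $(u,e,\xi)$ be a uniformly distributed orthonormal triple in $\mathbb R^d$, and put
$$\theta_1=\cos\tau\,u+\sin\tau\,e,\qquad\theta_2=\cos\tau\,u-\sin\tau\,e,\qquad\theta_3=\cos\omega\,u+\sin\omega\,\xi.$$
All three pairwise inner products equal $\cos2\tau$, so this triangle has law $\mathbb T_0$. The pair $(\theta_1,\theta_2)$ determines $(u,e)$ through
$$u=\frac{\theta_1+\theta_2}{2\cos\tau},\qquad\delta e=\theta_1-\theta_2.\tag{11}$$
Put
$$c_1:=2\cos\tau+\cos\omega,\qquad c_2:=\cos\tau-\cos\omega=\frac{\sin^2\tau}{\cos\tau},\qquad c_3:=\sin\omega,\qquad\Lambda:=c_1c_2+\frac{c_3^2}{d-2}.$$
Then $1\le c_1\le3$, $\delta^2/4\le c_2\le\delta^2$, $c_3\le\delta$ and $\Lambda\ge\delta^2/4$.

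For $\rho(x)>0$ define
$$\Omega^\circ(x):=\Lambda^{-1}W_x(\theta_1+\theta_2+\theta_3;\ \theta_1-\theta_2,\ \theta_3-\theta_2).$$
Any antisymmetric bilinear form $B$ satisfies
$$B(\theta_1-\theta_2,\theta_3-\theta_2)=-B(\theta_1,\theta_2)-B(\theta_2,\theta_3)-B(\theta_3,\theta_1).$$
Hence $\Omega^\circ$ is invariant under cyclic permutations of the vertices. By antisymmetry, $\Omega^\circ=(\delta/\Lambda)W_x(c_1u+c_3\xi;\,c_2u-c_3\xi,\,e)$. Expanding,
$$\Omega^\circ=\frac\delta\Lambda\Big\{c_1c_2W_x(u;u,e)+c_2c_3W_x(\xi;u,e)-c_3^2W_x(\xi;\xi,e)-c_1c_3W_x(u;\xi,e)\Big\}.\tag{12}$$

*Step 2: the form of $\Omega^\circ$.* Including the factor $\delta/\Lambda$, the first three coefficients in (12) are $O(\delta)$ and the last is $O(1)$. For $v_1\perp e$, (9) gives
$$W_x(v_1;v_2,e)=e'\{(a'v_2)Tv_1-(v_1'Tv_2)a+(v_1'v_2)\bar x\}.$$
We use this for the first three terms. For the last we use $W_x(u;\xi,e)=u'T\{(a'\xi)e-(a'e)\xi\}$.

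By Lemma 5, it follows that $\Omega^\circ=\delta e'V_1(x)+u'V_2(x)$, where the $V_i(x)$ lie in the row space of $x$ and $[V_i]\le C$. By (11),
$$\Omega^\circ=\theta_1'H_1(x)-\theta_2'H_2(x),\qquad H_1:=V_1+\frac{V_2}{2\cos\tau},\quad H_2:=V_1-\frac{V_2}{2\cos\tau}.\tag{13}$$
The $H_i$ lie in the row space and satisfy $[H_i]\le C$, uniformly over triangles. In particular $|\Omega^\circ|\le C$.

*Step 3: averaging over the third vertex.* Under $\mathbb T_0$, conditionally on $(u,e)$, the vector $\xi$ has mean zero and second moment $(I-uu'-ee')/(d-2)$. Lemma 5(iii) and $W_x(e;e,e)=0$ give
$$\mathbb E_0[W_x(\xi;\xi,e)\mid u,e]=-\frac{W_x(u;u,e)}{d-2}.$$
By (12) and the definition of $\Lambda$,
$$\mathbb E_0[\Omega^\circ\mid u,e]=\delta W_x(u;u,e)=\bar x'(\theta_1-\theta_2)+\delta u'V_0(x),$$
where $V_0:=T\{(a'u)e-(a'e)u\}$.

Under $\mathbb T_N$, the conditional law of $\xi$ has a density $q(\xi)\propto\exp(Nc_3\xi'\theta^*)$ with respect to its conditional law under $\mathbb T_0$. Since $Nc_3\le N\delta\le1$, we have $|q-1|\le CN\delta$. By (11) and (13),
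$$\mathbb E_N[\Omega^\circ\mid\theta_1,\theta_2]=\bar x'(\theta_1-\theta_2)+\theta_1'G_1(x)-\theta_2'G_2(x),\tag{14}$$
where
$$G_1:=\frac{\delta V_0}{2\cos\tau}+\mathbb E_0[(q-1)H_1\mid u,e],\qquad G_2:=-\frac{\delta V_0}{2\cos\tau}+\mathbb E_0[(q-1)H_2\mid u,e].$$
Each $G_i(x)$ lies in the row space of $x$, so $\theta_i'G_i(x)=0$ whenever $x\theta_i=0$. Moreover $[G_i]\le C(1+N)\delta$.

*Step 4: cutting off near rank one.* Let $\chi$ be the convolution of $1\{\rho\ge\eta/2\}$ with a fixed smooth, compactly supported probability density, rescaled to have support in the ball of radius $\eta/4$. Since $\rho$ is 1-Lipschitz, $\chi=0$ on $\{\rho<\eta/4\}$ and $\chi=1$ on $\{\rho\ge\eta\}$. Also $0\le\chi\le1$ and $\|\nabla^l\chi\|\le C\eta^{-l}$. Extending products by zero, we obtain
$$\|\chi f\|_s\le C\eta^{-s}[f].\tag{15}$$

Fix a smooth $\phi:\mathbb R^J\to[0,1]$ with $\phi(0)=1$ that vanishes outside the unit ball. Define $\Omega:=k\chi\Omega^\circ$ and
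$$\begin{aligned}h_1&:=k\bar x'\theta_1+k\chi\,\theta_1'G_1-k(1-\chi)\{1-\phi(x\theta_1/\eta)\}\,\bar x'(\theta_1-\theta_2),\\ h_2&:=k\bar x'\theta_2+k\chi\,\theta_2'G_2.\end{aligned}$$
Each function $h_i-k\bar x'\theta_i$ vanishes when $x\theta_i=0$. By (15) and the Leibniz rule, its $\|\cdot\|_s$-norm is at most $C(1+N)\delta\eta^{-s}\le Cc_0$. For small $c_0$, Lemma 4 gives $h_i\in\mathcal H(\theta_i)$ and the density bounds.

Finally, (14) yields (6) with
$$r=k(1-\chi)\,\phi(x\theta_1/\eta)\,\bar x'(\theta_1-\theta_2),$$
which satisfies the stated bound. ∎

### A.4 Proof of Lemma 3

(i) At $x=wz'$ we have $x\theta_0=(z'\theta_0)w$ and $\|x\|\le1/2$. By (4), $(h_0p)(wz')$ has the sign of $z'\theta_0$ and absolute value at least $c|z'\theta_0|$. Therefore
$$Q(\theta_0)-Q(\theta)\ge c\int z'\theta_0\,\big(1\{z'\theta_0\ge0\}-1\{z'\theta\ge0\}\big)\,dz.$$
By symmetry, $\int z\,1\{z'\theta\ge0\}\,dz$ is a fixed positive multiple of $\theta$. The right side is thus a positive multiple of $1-\theta'\theta_0=\|\theta-\theta_0\|^2/2$.

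(ii) Let $\|\theta-\tilde\theta\|=\varepsilon$, and put $\psi:=m_n(\cdot,\theta)-m_n(\cdot,\tilde\theta)$. The two indicators differ only if $|z'\theta|\le\varepsilon$, which has $dz$-measure at most $C\varepsilon$.

For $\|x\|\le1/2$ and $b\le1/2$, Taylor's formula gives
$$\big|\mathbb E[(y-\mu)K_b(x-X)]-(h_0p)(x)\big|\le Cb^s.$$
Since $b^s=\delta_n$,
$$\big|\mathbb E\psi-\{Q(\theta)-Q(\tilde\theta)\}\big|\le C\varepsilon\delta_n.\tag{16}$$
Fubini's theorem and $p\le\bar p$ give $\mathbb E|\psi|\le C\varepsilon$.

Next we bound $\psi$ pointwise. One recovers $w_j$ as the norm of row $j$ of $wz'$, and $z$ as its first row divided by $w_1\ge w_0$. So for fixed $x$, the set $\{(w,z):\|wz'-x\|\le b\}$ has diameter at most $Cb$. Its intersection with $\{|z'\theta|\le\varepsilon\}$ has measure at most $Cb^Jb^{d-2}\varepsilon$. Since $Jd-J-(d-2)=D$, we get $|\psi|\le C\varepsilon b^{-D}$. In particular $Q_n$ is continuous.

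Lemma 6 with $B=b^{-D}$, together with $(nb^D)^{-1/2}=\delta_n$, shows that $\mathbb Z:=Q_n-\mathbb EQ_n$ satisfies
$$\|\mathbb Z(\theta)-\mathbb Z(\tilde\theta)\|_{L^d}\le C\delta_n\|\theta-\tilde\theta\|.$$

We now use the chaining inequality of van der Vaart and Wellner (1996, Corollary 2.2.5). If the increments of a separable process are bounded in $L^d$ by a metric with packing numbers $\mathcal N(t)$, then its largest increment has $L^d$-norm at most $C\int_0^{\mathrm{diam}}\mathcal N(t)^{1/d}dt$. On a cap of radius $\varepsilon$ this gives
$$\mathbb E\sup_{\|\theta-\theta_0\|\le\varepsilon}|\mathbb Z(\theta)-\mathbb Z(\theta_0)|\le C\delta_n\int_0^{2\varepsilon}(\varepsilon/t)^{(d-1)/d}\,dt\le C\varepsilon\delta_n.$$
Combine this with (16). ∎

### A.5 Proof of Theorem 2

Take $\beta$ and $C_0$ from Lemma 2. Put $C_1:=\max|\ell|$, $C_2:=C_0C_1$ and $A:=C_1+3C_2+1$. Take $\alpha$ from Lemma 1 for this $(\beta,A)$.

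*Part (i).* Set $N=0$ and $c=c_0$, and suppose the conclusion fails for some score $m$.

Fix a pair $(\theta_1,\theta_2)$ at distance $\delta$, and let $h_1,h_2$ be given by Lemma 2. Apply the supposed failure to both orderings of the pair. This shows that $\psi_{12}=m(\cdot,\theta_1)-m(\cdot,\theta_2)$ satisfies the hypotheses of Lemma 1 with $P_{h_1}$ and $P_{h_2}$. Let $\lambda_{12}>0$ and $\bar\psi_{12}$ be as in that lemma. Then
$$\nu\bar\psi_{12}^2=\lambda_{12}^2/n,\qquad\nu(\bar\psi_{12}\ne\psi_{12})\le1/n.\tag{17}$$

We have $\lambda_{12}\le t$ if and only if $\nu\min\{\psi_{12}^2/t^2,1\}\le1/n$. So $\lambda_{12}$ is a Borel function of the pair. It is also bounded over pairs, because $\nu\min\{4\bar m^2/t^2,1\}\to0$ as $t\to\infty$.

Define
$$I_{12}:=n\,\nu\big(\mathbb E_N[\Omega\mid\theta_1,\theta_2]\,\ell\,\bar\psi_{12}\big).$$
By Lemma 1 and (6),
$$A\lambda_{12}\le n\,\nu\big((h_1-h_2)\ell\bar\psi_{12}\big)=I_{12}+n\,\nu(r\ell\bar\psi_{12}).$$
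We have $\nu r^2\le\delta^2\Pi(\eta)\le1/n$. By (17) and the Cauchy–Schwarz inequality, the last term is at most $C_1\lambda_{12}$. Hence
$$I_{12}\ge(3C_2+1)\lambda_{12}.\tag{18}$$

Now average over the triangle. All integrands are bounded, and both $\Omega$ and $\mathbb T_N$ are cyclically invariant. Therefore
$$\mathbb E_NI_{12}=\frac n3\,\mathbb E_N\,\nu\big(\Omega\,\ell\,(\bar\psi_{12}+\bar\psi_{23}+\bar\psi_{31})\big).$$
By (5) and (17), the sum of the three clipped functions vanishes outside a set of $\nu$-measure at most $3/n$. Its absolute value never exceeds $\lambda_{12}+\lambda_{23}+\lambda_{31}$. Thus
$$\mathbb E_NI_{12}\le C_2\,\mathbb E_N(\lambda_{12}+\lambda_{23}+\lambda_{31})=3C_2\,\mathbb E_N\lambda_{12}.\tag{19}$$
Since $0<\mathbb E_N\lambda_{12}<\infty$, this contradicts (18).

*Part (ii).* Choose $\theta^*\in\Theta$ and $\epsilon\in(0,1/3)$ such that $\{\theta:\theta'\theta^*>1-3\epsilon\}\subseteq\Theta$. Put $N:=(\gamma+2)\log n/(3\epsilon)$. For small $c$, Lemma 2 applies and $\delta\le\epsilon/2$. Extend $m$ by zero outside $\Theta$, and suppose the conclusion fails. Let $E$ be the event $\{\theta_1,\theta_2\in\Theta\}$.

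Outside $E$, all three vertices satisfy $\theta_i'\theta^*\le1-5\epsilon/2$. On the event $\{\theta_1'\theta^*\ge1-\epsilon\}$, whose $\mathbb T_0$-probability is a positive constant, all three satisfy $\theta_i'\theta^*\ge1-3\epsilon/2$. Hence
$$\mathbb T_N(E^c)\le Ce^{-3N\epsilon}=Cn^{-\gamma-2}.\tag{20}$$

On $E$, define $\lambda_{12}$ and $\bar\psi_{12}$ as in part (i), so that (17) and (18) hold. With $P_{h_1}^n$-probability at least $(1-2/n)^n\ge e^{-4}>\alpha$, no observation is clipped, and then $Q_n(\theta_2)\ge Q_n(\theta_1)-\lambda_{12}$. Since the conclusion is assumed to fail, $\lambda_{12}>n^{-\gamma}$ on $E$.

Outside $E$, put $\lambda_{12}:=2$ and $\bar\psi_{12}:=\psi_{12}$, so that $|I_{12}|\le2nC_2$. The proof of (19) is unchanged. Combining it with (18) on $E$ gives
$$(3C_2+1)\,\mathbb E_N[\lambda_{12}1_E]-2nC_2\,\mathbb T_N(E^c)\le3C_2\,\mathbb E_N[\lambda_{12}1_E]+6C_2\,\mathbb T_N(E^c).$$
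Therefore $n^{-\gamma}\,\mathbb T_N(E)\le8nC_2\,\mathbb T_N(E^c)$. For large $n$ this contradicts (20). ∎

### A.6 Proofs of Theorem 1 and Corollary 1

We first show that $\Pi(\eta)\le C\eta^D$ under Assumption 2. Suppose $x\in\mathcal X$, $\rho(x)\le\eta$ and $\|x\theta\|\le\eta$. A nearest matrix $\tilde x$ of rank at most one satisfies $\|\tilde x\|\le1$ and $\|\tilde x\theta\|\le2\eta$. So $x$ is within $3\eta$ of $\tilde x(I-\theta\theta')=wz'$, where $\|w\|\le1$ and $z$ is a unit vector orthogonal to $\theta$. The set of such matrices $wz'$ can be covered by $C\eta^{-(J+d-2)}$ balls of radius $\eta$. Hence
$$\Pi(\eta)\le C\eta^{Jd-(J+d-2)}=C\eta^D.$$

The lower bounds now follow from Theorem 2, with $c$ small:

- For Theorem 1(i), take $\eta=n^{-1/(2s+D)}$ and $\delta=c\eta^s$.
- For Corollary 1(i), take $\eta=(\log^2n/n)^{1/(2s+D)}$ and $\delta=c\eta^s/\log n$.
- For Corollary 1(ii), take $\eta=\sigma/2$, for which $\Pi(\eta)=0$.

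It remains to prove Theorem 1(ii). Suppose $Q_n(\theta)\ge Q_n(\theta_0)-\delta_n^2$ for some $\theta$ with $2^jM\delta_n<\|\theta-\theta_0\|\le2^{j+1}M\delta_n$, where $j\ge0$. For large $M$, Lemma 3(i) gives
$$(Q_n-Q)(\theta)-(Q_n-Q)(\theta_0)\ge c\,4^jM^2\delta_n^2.$$
By Lemma 3(ii) and Markov's inequality, this has probability at most $C/(2^jM)$. Summing over $j$ gives $C/M$, uniformly over the model. ∎

### A.7 Proof of Proposition 1

*Construction.* Fix $\theta^\circ\in\mathbb S^{d-1}$, and let $\mathcal L:=\{x:x\theta^\circ=0\}$, a subspace of dimension $J(d-1)$. Since $J\ge2$ and $d\ge3$, matrices of rank at least two are open and dense in $\mathcal L$. So for each unit $e\perp\theta^\circ$, the set
$$\{x\in\mathcal L:\ \|x\|<1/2,\ \rho(x)>0,\ xe>0\}$$
contains a closed ball of $\mathcal L$ with positive radius. By compactness of the set of such $e$, there are finitely many of these balls $B_1,\dots,B_{\bar l}$ such that, for every unit $e\perp\theta^\circ$, all entries of $xe$ are at least $c$ on one of them.

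Add the translate $B_0:=B_1-w_0\mathbf 1(\theta^\circ)'$, where $\mathbf 1\in\mathbb R^J$ is the vector of ones. Its elements have norm at most $3/4$. They have rank at least two, because their projections onto $\mathcal L$ do. Let $\sigma_0$ be half the minimum of $\rho$ over $B_0\cup\dots\cup B_{\bar l}$.

For each $\theta$, choose $R_\theta\in O(d)$ with $R_\theta\theta^\circ=\theta$, and let $\pi_{l,\theta}$ be the uniform law on $B_lR_\theta'$. Put $\bar\delta_n:=n^{-s/(2s+J)}$. The estimator $\hat\theta$ minimizes (8) over a maximal $\bar\delta_n$-separated subset of $\mathbb S^{d-1}$.

*Population criterion.* Let $\Gamma$ be (8) with $h_0p$ in place of $\hat f$. We show that
$$c\|\theta-\theta_0\|\le\Gamma(\theta)\le C\|\theta-\theta_0\|.\tag{21}$$
For the upper bound, let $R$ be a plane rotation with $R\theta=\theta_0$. If $x\theta\le0$, then $h_0(xR')\le0$. Since $\|xR'-x\|\le\|\theta-\theta_0\|$, we get $h_0(x)\le L\|\theta-\theta_0\|$.

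For the lower bound, write $\theta_0=\cos\varphi\,\theta+\sin\varphi\,e$, with $e$ a unit vector orthogonal to $\theta$ and $\varphi\in[0,\pi]$. On the support of some $\pi_{l,\theta}$ with $l\ge1$, all entries of $x\theta_0$ are at least $c\sin\varphi$. On the support of $\pi_{0,\theta}$ they are at least $-w_0\cos\varphi-\sin\varphi$, which exceeds $w_0/2$ for $\varphi$ near $\pi$. Now apply (4).

*Sampling error.* For large $n$, the $b$-neighborhood of the support of each $\pi_{l,\theta}$ lies in $U$. So $\int\hat f\,d\pi_{l,\theta}$ has bias at most $Cb^s=C\bar\delta_n$. It is an average of i.i.d. terms that have absolute mean at most $C$ and are bounded by $Cb^{-Jd}b^{J(d-1)}=Cb^{-J}$. Lemma 6 gives
$$\|\hat\Gamma(\theta)-\Gamma(\theta)\|_{L^d}\le C\bar\delta_n\qquad\text{for each }\theta.$$

Let $\tilde\theta$ be a grid point within $\bar\delta_n$ of $\theta_0$, and let $M$ be large. If $\|\hat\theta-\theta_0\|>M\bar\delta_n$, then (21) and $\hat\Gamma(\hat\theta)\le\hat\Gamma(\tilde\theta)$ imply one of two events. Either $|\hat\Gamma-\Gamma|(\tilde\theta)\ge cM\bar\delta_n$, or $|\hat\Gamma-\Gamma|(\theta)\ge c\|\theta-\theta_0\|$ at some grid point with $\|\theta-\theta_0\|>M\bar\delta_n$.

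At most $C(2^jM)^{d-1}$ grid points lie within $2^{j+1}M\bar\delta_n$ of $\theta_0$. By Markov's inequality, the total probability is at most
$$CM^{-d}+C\sum_{j\ge0}(2^jM)^{d-1}(2^jM)^{-d}\le C/M.$$
For bounded $M$ the claim holds after enlarging $C$. ∎

### A.8 Proof of Theorem 3

Fix a unit vector $e\perp\theta_0$. Let $\chi$ be the cutoff of Appendix A.3 with $\eta=\sigma$, so that $\chi(X)=1$ almost surely. For $t>0$, put $\theta_1:=(\theta_0-te)/\sqrt{1+t^2}$ and
$$h_0:=k\bar x'\theta_0+kt\chi\,\theta_0'T\{(a'\theta_0)e-(a'e)\theta_0\},\qquad h_1:=k\bar x'(\theta_0-te).$$
For small $t$, Lemmas 4 and 5 and (15) give $h_0\in\mathcal H(\theta_0)$ and $h_1\in\mathcal H(\theta_1)$. By (9),
$$h_0(X)-h_1(X)=kt\,W_X(\theta_0;\theta_0,e)\quad\text{almost surely}.$$

Fix $\theta$. Let $f$ be $\nu$-integrable, with $f(y,xR')=f(y,x)$ for all $R\in O(d)$ such that $R\theta=\theta$. Bounded functions of $(y,x\theta,xx')$ have this property, and so does $m(\cdot,\theta)$ for an integrable equivariant score. It suffices to show that $P_{h_0}f=P_{h_1}f$. The difference equals $kt\,\bar W(\theta_0;\theta_0,e)$, where
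$$\bar W(v_1;v_2,v_3):=\nu\big(W_x(v_1;v_2,v_3)\,\ell f\big).$$

From the definitions, $W_{xR'}(Rv_1;Rv_2,Rv_3)=W_x(v_1;v_2,v_3)$. Since $P_X$ is rotation invariant, $\bar W$ is invariant under every $R$ that fixes $\theta$.

Take an orthonormal basis $e_1=\theta,e_2,\dots,e_d$. Changing the sign of $e_i$, for $i\ge2$, shows that a component of $\bar W$ vanishes if $e_i$ appears in it an odd number of times. By antisymmetry, the only components that remain are
$$\bar W(e_i;e_i,e_1)=-\bar W(e_i;e_1,e_i),\qquad i\ge2.$$
Permuting $e_2,\dots,e_d$ shows that the numbers $\bar W(e_i;e_i,e_1)$, $i\ge2$, are equal. By Lemma 5(iii) they sum to zero. Hence $\bar W=0$. ∎
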